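\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\esub}{e_{\mathrm{sub}}}
\newcommand{\efree}{e_{\mathrm{free}}}
\newcommand{\etest}{e_{\mathrm{test}}}

\title{The Exact Error Exponent of Reduced-Set Gaussian Kernel PCA\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced set kernel PCA replaces a dataset by $m$ weighted centers. For the Gaussian kernel on $\R^d$, this paper determines the best operator norm error attainable on worst-case data, for all $m\ge2$ and $d\ge1$, up to a factor polynomial in $d$ and $\log m$. The error is $\exp(-d\,E(d^{-1}\log m))$ for an explicit function $E$. A weighted subset of the data attains it. The lower bound allows arbitrary centers and signed weights, and holds even if only the first principal component, scaled by its eigenvalue, must be approximated. For $m\ge d^{d/2}$ the error is $2^{d/2}/m$ up to the same factor. The number of centers needed for error $\eps$ is $\eps^{-1+o(1)}$ when $d\ll\log(1/\eps)$, is $\eps^{-2+o(1)}$ when $d\gg\log(1/\eps)$, and has an explicit intermediate exponent when the two are proportional.
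\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA) diagonalizes an operator with one term for each data point, so both training and testing become expensive on large datasets. Kingravi, Vela and Gray \cite{KVG} reduce the two costs together. Their reduced set KPCA (RSKPCA) takes the $m$ weighted centers of a reduced density estimate and diagonalizes the operator of those centers. When the centers cover the data at $1/\ell$ times the bandwidth, they bound the operator error for the Gaussian kernel by $O(1/\ell)$. The analysis does not limit $m$, and on well separated data every point is kept. This leaves open how accurate a reduced set of a given size can be, and whether KPCA is as easy to compress as the density estimate.

Existing guarantees come from sampling and from discrepancy theory. Random sampling gives error $m^{-1/2}$ in every dimension; see \cite{MU,CDKU} for related discretization results in general reproducing kernel spaces. Kernel thinning \cite{DM,LRT}, applied to the squared kernel, gives Hilbert-Schmidt error $(\log m)^{O(d)}/m$ for bounded data in fixed dimension. These bounds deteriorate with the radius of the data, and no argument through the Hilbert-Schmidt norm can beat $m^{-1/2}$ on arbitrary data (Section \ref{sec:setup}). The density estimate is much better understood. Phillips and Tai \cite{PT} show that $O(\eps^{-1}\sqrt{d\log(1/\eps)})$ points approximate it uniformly to within $\eps$, and that subsets can require $\Omega(\sqrt d/\eps)$ points when $d\le\eps^{-2}$. Their lower bound transfers to the operator norm. We know of no earlier lower bound for the operator with a stronger dependence on $d$.

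{\bf Approach.}
Applying the KPCA operator to a function $f$ multiplies the data weights by $f$. We therefore study multiplication by $f$ as a map between Gaussian kernel spaces of two bandwidths, and bound its Schatten norms sharply. The inequality drives a reweighting procedure that discards points. Its extremal case supplies datasets on which no method does substantially better.

{\bf Contribution.}
For the Gaussian kernel and an explicit function $U(m,d)$, this paper shows that {\bf (1)} every dataset in $\R^d$ has a weighted subset of size at most $m$ with operator norm error $O(\sqrt{\log m}\;U(m,d))$, and {\bf (2)} on some dataset, every expansion in $m$ kernels misses the first principal component, scaled by its eigenvalue, by $\Omega((d\log(md))^{-5/2}U(m,d))$. The second bound covers any method whose output is such an expansion, including those that optimize the centers after a full eigendecomposition \cite{Sch}. For $m\ge d^{d/2}$, the function $U$ has order $2^{d/2}/m$. At high accuracy, Gaussian KPCA thus needs more centers than uniform approximation of the density estimate by a factor exponential in $d$, up to logarithms in the accuracy.

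{\bf Organization.}
Section \ref{sec:setup} defines the errors and the exponent. Section \ref{sec:mult} proves the multiplier inequality, from which Section \ref{sec:upper} obtains the reduced set. Section \ref{sec:lower} proves the matching lower bound. Section \ref{sec:num} tabulates the exponent.

\section{KPCA and Reduced Set Errors}\label{sec:setup}

This section fixes the quantities to be compared. Rescaling the data removes the bandwidth, so let $k(x,x')=e^{-\|x-x'\|^2/2}$ on $\R^d$, with reproducing kernel Hilbert space $\Hs$ and $k_x:=k(x,\cdot)$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm.

A \emph{dataset} is a finitely supported probability measure $\mu$. As in \cite{KVG}, KPCA diagonalizes the uncentered operator
\[
 K_\mu:=\int\langle\cdot,k_x\rangle k_x\,d\mu(x).
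\]
Its largest eigenvalue $\lambda_\mu$ is simple by the Perron-Frobenius theorem. Let $\phi_\mu$ be a corresponding unit eigenfunction. Write $\Sigma_m$ for the set of expansions $\sum_{j=1}^m w_jk_{c_j}$ with $w_j\in\R$ and $c_j\in\R^d$. Define
\begin{align*}
 \esub(m,d)&:=\sup_\mu\ \inf\{\|K_\mu-K_\nu\|:\nu\text{ a probability measure on $\le m$ atoms of }\mu\},\\
 \efree(m,d)&:=\sup_\mu\ \inf\{\|K_\mu-K_\nu\|:\nu\text{ a signed measure on $\le m$ points of }\R^d\},\\
 \etest(m,d)&:=\sup_\mu\ \lambda_\mu\dist_{\Hs}(\phi_\mu,\Sigma_m).
\end{align*}
By continuity in the weights, the suprema are unchanged if $\mu$ must be the empirical measure of a list of points, with repetitions allowed. Since $K_\nu\phi_\mu\in\Sigma_m$,
\begin{equation}\label{eq:chain}
 \etest\le\efree\le\esub.
\end{equation}

An operator norm error $\eps$ moves every eigenvalue by at most $\eps$. If $\delta_D>\eps$ is half the gap after the $D$-th eigenvalue, it moves the projection on the top $D$ eigenfunctions by at most $\eps/\delta_D$ in operator norm. These are the Weyl and Davis-Kahan inequalities. In the Hilbert-Schmidt norm used in \cite{KVG}, the optimal error has order $m^{-1/2}$ for every $d$. Indeed, sampling has mean squared error at most $1/m$, while $2m$ distant points give $2m$ eigenvalues near $1/(2m)$ and $K_\nu$ has rank at most $m$.

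{\bf The exponent.}
For a parameter $t>2$, define $y>1$ and $\theta>0$ by
\[
 y:=\frac{\sqrt{(2t-3)(t^2-3)}}{t-1},\qquad \sinh^2\theta:=\frac{t^2-3}{2t(t^2-2)}.
\]
The function $E$ is given parametrically by
\begin{equation}\label{eq:E}
 R=\frac{y+1}2\log\frac{y+1}2-\frac{y-1}2\log\frac{y-1}2,\qquad
 E(R):=\frac{R+\theta y}{2}-\frac14\log\frac{8(t^2-2)}{t^3}.
\end{equation}
As $t$ increases from $2$ to $\infty$, $y$ increases from $1$ to $\infty$ and $R$ from $0$ to $\infty$. Hence $E$ is defined on $(0,\infty)$, and for $m\ge2$ we set
\[
 U(m,d):=\exp\Big(-d\,E\Big(\frac{\log m}{d}\Big)\Big).
\]
The proofs use three more functions $p,s,N$ of $t$:
\begin{equation}\label{eq:psN}
 \coth p\theta=y,\qquad s:=2+\frac{2(t-2)}{t(t-1)},\qquad
 N:=\sqrt{\frac{8(t^2-2)}{t^3}}\;(2\sinh p\theta)^{-1/p}.
\end{equation}
From $\cosh^2\theta=(t+1)^2(2t-3)/(2t(t^2-2))$ and the addition formula,
\begin{equation}\label{eq:ids}
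 \frac{\tanh\theta}{\tanh p\theta}=\frac{t^2-3}{t^2-1},\quad
 \sinh^2p\theta=\frac{(t-1)^2}{2(t-2)(t^2-2)},\quad
 \sinh^2(p+1)\theta=\frac{2t-3}{t(t-2)}.
\end{equation}
The first identity shows that $p>1$.

\section{A Sharp Multiplier Inequality}\label{sec:mult}

This section proves the analytic estimate behind both bounds. All spaces here are complexified, which does not change the singular values of a real operator. By the Bargmann representation \cite{Bar}, the space $\Hs_s$ of the kernel $k^s$ consists of the entire functions on $\C^d$ with
\[
 \|h\|_{\Hs_s}^2=(s/\pi)^d\int_{\C^d}|h(z)|^2e^{-2s\|\im z\|^2}dz<\infty.
\]
For $f\in\Hs=\Hs_1$, let $M_f:\Hs\to\Hs_s$ be multiplication by $f$.

The first step reduces to Gaussian $f$. Its method is not new. It combines the rotation argument of Lieb \cite{Lieb} with King's bound for entanglement breaking maps \cite{King}, and results of this type for quantum Gaussian channels appear in \cite{GHG,GA}. The map needed here is not trace preserving, so a proof is included.

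\begin{lemma}\label{lem:gauss}
Let $p>1$ and $s\ge2$. Let $G$ be the supremum of $\|M_f^*M_f\|_p$ over unit $f\in\Hs$ in one variable that are exponentials of complex quadratics. Then $\|M_f^*M_f\|_p\le G^d\|f\|^2$ for all $f\in\Hs$ in $d$ variables.
\end{lemma}

\begin{proof}
We use King's bound in the following form: for positive semidefinite matrices $A_i,B_i$,
\begin{equation}\label{eq:king}
 \Big\|\sum_iA_i\otimes B_i\Big\|_p\le\Big\|\sum_i\|B_i\|_pA_i\Big\|_p.
\end{equation}
To see it, normalize $\|B_i\|_p=1$ and let $V=(A_1^{1/2},A_2^{1/2},\dots)$ be a block row. Apply the Lieb-Thirring inequality $\tr(XBX^*)^p\le\tr((X^*X)^pB^p)$ with $X=V\otimes I$ and $B=\bigoplus_iI\otimes B_i$. The right side is $\tr(V^*V)^p=\tr(\sum_iA_i)^p$. Approximation by simple functions with finite rank values extends \eqref{eq:king} to integrals that converge absolutely in trace norm.

\emph{Regularization.} Let $Q_z$ be the rank one operator on $\Hs$ with $\langle Q_zh,h\rangle=|h(z)|^2$. Its trace is $e^{2\|\im z\|^2}$. For $\eta\ge0$ put
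\[
 \Lambda(f):=\int|f(z)|^2Q_z\,d\omega(z),\qquad d\omega:=(s/\pi)^de^{-2s\|\im z\|^2-\eta\|z\|^2}dz.
\]
At $\eta=0$ this is $M_f^*M_f$, and its trace is at most $s^d\|f\|^2$ because $s\ge2$. As $\eta\downarrow0$, $\Lambda(f)$ increases to $M_f^*M_f$ and converges in trace norm. So fix $\eta>0$, and let $G_d$ be the supremum of $\|\Lambda(f)\|_p$ over the unit ball in $d$ variables. It suffices to prove that $G_d\le G_1^d$, and that the exponential of a quadratic attains $G_1$.

\emph{Products.} Let $F$ be a unit vector with Schmidt decomposition $\sum_l\sqrt{\rho_l}\,u_l\otimes u_l'$ between the first variable and the rest, where $\rho_l>0$. Then $\Lambda(F)=\int_\C Q_z\otimes\Lambda(F(z,\cdot))\,d\omega(z)$ and $\|F(z,\cdot)\|^2=\sum_l\rho_l|u_l(z)|^2$. By \eqref{eq:king},
\begin{equation}\label{eq:tensor}
 \|\Lambda(F)\|_p\le G_{d-1}\Big\|\sum_l\rho_l\Lambda(u_l)\Big\|_p\le G_{d-1}G_1.
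\end{equation}
Thus $G_d\le G_1^d$.

\emph{Maximizers.} A weakly convergent sequence in the unit ball converges pointwise, and $|f(z)|^2\tr Q_z\le e^{4|\im z|^2}$, which is $\omega$-integrable. Its images under $\Lambda$ therefore converge in trace norm. Hence some unit $f$ attains $G_1$. Put
\[
 F(z,z'):=f\Big(\frac{z+z'}{\sqrt2}\Big)f\Big(\frac{z-z'}{\sqrt2}\Big).
\]
Real orthogonal changes of variables act unitarily on $\Hs$ and preserve $\omega$. So $\|\Lambda(F)\|_p=G_1^2$, and equality holds in \eqref{eq:tensor} with $d=2$. By strict convexity of the Schatten norm, all the $\Lambda(u_l)$ coincide. Now
\[
 \tr(Q_w\Lambda(u))=e^{2|\im w|^2}\int e^{-|z-w|^2}|u(z)|^2e^{2|\im z|^2}d\omega(z).
\]
Gaussian convolution is injective on integrable functions, so $\Lambda(u)$ determines $|u|$. Entire functions of equal modulus are proportional, whereas the $u_l$ are orthonormal. There is thus only one term, and $F(z,z')=u_1(z)u_1'(z')$. Near a point where $F\ne0$,
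\[
 0=2\,\partial_z\partial_{z'}\log F=(\log f)''\Big(\frac{z+z'}{\sqrt2}\Big)-(\log f)''\Big(\frac{z-z'}{\sqrt2}\Big).
\]
So $(\log f)''$ is constant on an open set, and $f$ is the exponential of a quadratic.
\end{proof}

The remaining computations use Mehler's formula in the following form. If $A,B>0$ and $0<D<\sqrt{AB}$, the operator on $L^2(\R)$ with kernel $\exp(-A\xi^2-B\zeta^2+2D\xi\zeta)$ has singular values proportional to $e^{-j\vartheta}$, $j\ge0$, where $\cosh\vartheta=\sqrt{AB}/D$. Translating the variables shows that real linear terms in the exponent change only the constant of proportionality.

\begin{theorem}\label{thm:mult}
\textbf{(Multiplier Bound)}
Let $t>2$, and let $p,s,N$ be given by \eqref{eq:psN}. Then $\|M_f^*M_f\|_p\le N^d\|f\|^2$ for all $f\in\Hs$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gauss}, we may take $d=1$ and let $f$ be the exponential of a quadratic, of unit norm. Let $g_s$ be the centered normal density of variance $s$. The map $F\mapsto\int e^{i\xi x}\sqrt{g_s(\xi)}F(\xi)\,d\xi$ is unitary from $L^2(\R)$ to $\Hs_s$. If $F$ represents $f\in\Hs_1$, then $M_f$ has the kernel
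\[
 F(\xi-\zeta)\sqrt{g_1(\xi-\zeta)\,g_1(\zeta)/g_s(\xi)}.
\]
Here $F$ is a complex Gaussian and $|F|^2$ is a normal density, say of variance $1/u$.

The operator $M_f^*M_f$ is positive and has a Hermitian Gaussian kernel, which becomes real after conjugation by a unimodular function. Its eigenvalues are therefore $T(1-b)b^j$ with $0\le b<1$. Its $p$-norm $T(1-b)(1-b^p)^{-1/p}$ is decreasing in $b$. Replacing $F$ by $|F|$ preserves the trace $T$ and does not decrease the top eigenvalue, so it does not increase $b$. We may thus assume $F>0$.

Set $Y^2:=s-1+(s-2)/u$ and $Z^2:=s(u+2+1/u)$. The quadratic part of the exponent of the kernel is $-\frac14[(1+u)(\xi-\zeta)^2+\zeta^2-\xi^2/s]$. Mehler's formula gives $b=e^{-2\vartheta}$ with $\sinh\vartheta=Y/Z$. Integrating the squared kernel gives
\[
 T=\frac{s}{\sqrt{s-1}}\int F(\xi)^2\exp\Big(-\frac{(s-2)\xi^2}{2(s-1)}\Big)d\xi\le\frac sY,
\]
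with equality when $F^2$ is centered. Consequently
\begin{equation}\label{eq:u}
 \|M_f^*M_f\|_p\le\frac{2s}{Z}\,(2\sinh p\vartheta)^{-1/p}.
\end{equation}

It remains to maximize over $u>0$. Define $\chi$ by $\chi(\log\sinh\vartheta)=p^{-1}\log\sinh p\vartheta$. Its derivative is $\tanh\vartheta/\tanh p\vartheta\in(0,1)$. This ratio increases with $\vartheta$, since its logarithmic derivative is $2/\sinh2\vartheta-2p/\sinh2p\vartheta>0$. Up to an additive constant, the negative logarithm of the right side of \eqref{eq:u} is
\[
 \log Z+\chi(\log Y-\log Z),
\]
which is jointly convex and nondecreasing in $(\log Y,\log Z)$. Both arguments are convex in $\log u$. Any critical point in $u$ therefore maximizes the right side of \eqref{eq:u}.

At $u=t-1$ we have $uY^2=(t^2-3)/(t-1)$ and $uZ^2=2t(t^2-2)/(t-1)$. Thus $\vartheta=\theta$, and $\chi'=(t^2-3)/(t^2-1)$ by \eqref{eq:ids}. Twice the derivative in $\log u$ is
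\[
 (1-\chi')\frac{t-2}{t}-\chi'\,\frac{2(t-2)}{t(t^2-3)}=0.
\]
At this point $(2s/Z)^2=8(t^2-2)/t^3$, so the maximum is $N$.
\end{proof}

The bandwidth in \eqref{eq:psN} was chosen so that the same constant $N$ appears in the spectrum of a Gaussian data distribution. Let
\[
 f_t(x):=\Big(\frac{2\sqrt{t-1}}{t}\Big)^{d/2}e^{-\|x\|^2/t},\qquad
 \mu_t:=\mathcal N\Big(0,\frac{t(t-2)}{4(t-1)}I_d\Big).
\]
The function $f_t$ is the tensor power of the centered Gaussian with $u=t-1$ above, so $\|f_t\|=1$. Let $\pi_j:=2\sinh(p\theta)\,e^{-(2j+1)p\theta}$ for $j\ge0$. This geometric distribution has mean $(y-1)/2$. Its entropy is the number $R$ of \eqref{eq:E}, and also equals $p\theta y-\log(2\sinh p\theta)$.

\begin{theorem}\label{thm:spec}
\textbf{(Extremal Spectrum)}
The operator $W_t:=\int f_t(x)^2\langle\cdot,k_x\rangle k_x\,d\mu_t(x)$ has eigenvalues $N^d(\pi_{j_1}\cdots\pi_{j_d})^{1+1/p}$, for $j_1,\dots,j_d\ge0$. Moreover,
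\begin{equation}\label{eq:var}
 U(m,d)^2=\min_{t>2}\ N^d\,m^{-1-1/p}.
\end{equation}
\end{theorem}

\begin{proof}
Since $W_t$ is a tensor power, take $d=1$. Its nonzero eigenvalues are those of the kernel $f_t(x)k(x,x')f_t(x')$ on $L^2(\mu_t)$. By Mehler's formula they are geometric with ratio $e^{-\vartheta}$, where $\cosh\vartheta=1+2(2t-3)/(t(t-2))$. So $\vartheta=2(p+1)\theta$ by \eqref{eq:ids}. Their sum is $\int f_t^2d\mu_t=2(t-1)/(t\sqrt{2t-3})$. Using \eqref{eq:ids} again, the eigenvalues are
\[
 \lambda_j=\frac{4(t-1)}{t^{3/2}\sqrt{t-2}}\,e^{-(2j+1)(p+1)\theta}=N\pi_j^{1+1/p}.
\]

Let $t'>2$ have parameters $p',s',N'$, and put $1/q=1+1/p'$. With $M_{f_t}$ mapping into $\Hs_{s'}$, we have $M_{f_t}^*k_x^{s'}=f_t(x)k_x$. Hence $W_t=M_{f_t}^*BM_{f_t}$ for a positive operator $B$ of trace one. H\"older's inequality for $B^{1/2}M_{f_t}$ and Theorem \ref{thm:mult} give $(\sum_j\lambda_j^q)^{1/q}\le N'$. By Jensen's inequality,
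\[
 q\log N'\ge\sum_j\pi_j\log\frac{\lambda_j^q}{\pi_j}=q\big(\log N-(1+1/p)R\big)+R.
\]
So $(1+1/p')R-\log N'$ is largest at $t'=t$. Its value there is $2E(R)$, by the second formula for the entropy. Taking $R=d^{-1}\log m$ gives \eqref{eq:var}.
\end{proof}

In particular $E$ is convex, with slopes between $1/2$ and $1$. Its limiting behavior is
\begin{equation}\label{eq:asym}
 E(R)=\tfrac12R+o(R)\quad(R\to0),\qquad E(R)=R-\tfrac12\log2+O(e^{-2R})\quad(R\to\infty).
\end{equation}
For the first estimate, $t=2+\delta$ gives $R\sim\delta\log(1/\delta)$ and $E(R)-R/2=O(\delta)$. For the second, use $y=\sqrt{2t}\,(1+O(1/t))$, $\theta y=1+O(1/t)$ and $R=1+\log(y/2)+O(1/t)$. Thus $R-E(R)$ increases from $0$ to $\frac12\log2$, and
\begin{equation}\label{eq:U}
 \frac1m\le U(m,d)\le\frac{2^{d/2}}m,\qquad U(r,d)\ge\frac mr\,U(m,d)\quad(r\ge m).
\end{equation}

\section{A Near-Optimal Reduced Set}\label{sec:upper}

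This section turns the multiplier bound into a reduced set. Each round changes the weights so that a fixed fraction of them vanish. Repeated partial coloring and spectral potentials are established tools of discrepancy theory \cite{LRR,RR,PV}. Theorem \ref{thm:mult} provides the directions along which the potential has little curvature. Spaces are real from here on.

\begin{lemma}\label{lem:round}
Let $t>2$, and let $\mu$ be a dataset with $n>8$ atoms. Some probability measure $\nu$ on at most $7n/8$ of these atoms satisfies
\[
 \|K_\mu-K_\nu\|^2\le C\,N^dn^{-1-1/p}\log n.
\]
\end{lemma}

\begin{proof}
Write $\mu=\sum_iw_i\delta_{x_i}$ and $S:=\{i:w_i\le2/n\}$. Then $|S|>n/2$ and $\sum_Sw_i^2\le2/n$. For $u\in\R^S$ define
\[
 A(u):=\sum_{i\in S}u_iw_i\langle\cdot,k_{x_i}\rangle k_{x_i},\qquad \Psi u:=\sum_{i\in S}u_iw_ik^s_{x_i}\in\Hs_s.
\]
Regard $A(u)$ as an operator on the $n$-dimensional span of the $k_{x_i}$. Note that $A(u)f=M_f^*\Psi u$. Put $V:=512N^dn^{-2-1/p}$.

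We claim that for any positive operator $\rho$ of trace one on this span, and any $S'\subseteq S$ with $|S'|\ge n/4$, there is a nonzero $u$ supported on $S'$ with
\begin{equation}\label{eq:dir}
 \sum_iu_iw_i=0,\qquad\tr(\rho A(u)^2)\le V\|u\|^2.
\end{equation}
Let $\rho$ have eigenvalues $\rho_l$ and unit eigenvectors $f_l$, and put $B:=\sum_l\rho_lM_{f_l}M_{f_l}^*$. Then $\tr(\rho A(u)^2)=\langle B\Psi u,\Psi u\rangle$, and $\|B\|_p\le N^d$ by Theorem \ref{thm:mult}. Let $r=\lfloor n/16\rfloor$. Require that $\Psi u$ be orthogonal to the top $r$ eigenvectors of $B$, that $u$ be orthogonal to the top $r$ eigenvectors of $\Psi^*\Psi$, and that $\sum_iu_iw_i=0$. These $2r+1<n/4$ linear conditions have a nonzero solution supported on $S'$. Since $\tr\Psi^*\Psi\le2/n$,
\[
 \langle B\Psi u,\Psi u\rangle\le\frac{N^d}{(r+1)^{1/p}}\cdot\frac{2/n}{r+1}\,\|u\|^2\le V\|u\|^2,
\]
which proves the claim.

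For $\beta>0$, let $z$ minimize
\[
 \Phi(z):=\log\tr\cosh(\beta A(z))-\beta^2V\|z\|^2
\]
over $\{z\in[-1,1]^S:\sum_iz_iw_i=0\}$. In an eigenbasis of $\beta A(z)$, with eigenvalues $a_j$, the second derivative of $\tr\cosh(\beta A(z))$ in a direction $u$ is
\[
 \beta^2\sum_{j,l}\frac{\sinh a_j-\sinh a_l}{a_j-a_l}\,A(u)_{jl}^2\le\beta^2\tr\big(\cosh(\beta A(z))A(u)^2\big).
\]
Here each divided difference is at most $(\cosh a_j+\cosh a_l)/2$, by convexity of $\cosh$. Suppose that $S'=\{i:|z_i|<1\}$ has at least $n/4$ elements. Apply \eqref{eq:dir} with $\rho$ proportional to $\cosh(\beta A(z))$. Both $u$ and $-u$ are feasible directions, and the second derivative of $\Phi$ along $u$ is at most $-\beta^2V\|u\|^2<0$. This contradicts minimality.

Hence more than $n/4$ coordinates of $z$ are $\pm1$. After replacing $z$ by $-z$ if necessary, at least $n/8$ of them equal $-1$. Let $\nu$ have weights $w_i(1+z_i)$ on $S$ and $w_i$ elsewhere, so that $K_\nu-K_\mu=A(z)$. From $\Phi(z)\le\Phi(0)=\log n$ we get $\beta\|A(z)\|\le\log(2n)+\beta^2Vn$. The choice $\beta^2=\log(2n)/(Vn)$ gives $\|A(z)\|^2\le4Vn\log(2n)$.
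\end{proof}

\begin{theorem}\label{thm:upper}
\textbf{(Worst Case Upper Bound)}
For all $d\ge1$ and $m\ge2$,
\[
 \esub(m,d)\le C\sqrt{\log m}\;U(m,d).
\]
\end{theorem}

\begin{proof}
For $m<8$, use $\esub\le1$ and \eqref{eq:U}. Otherwise take the minimizing $t$ in \eqref{eq:var}, and apply Lemma \ref{lem:round} until at most $m$ atoms remain. The sizes $n$ to which it is applied exceed $m$ and decrease geometrically. The errors therefore sum to at most
\[
 CN^{d/2}m^{-1/(2p)}\sum_n\sqrt{\frac{\log n}{n}}\le C\sqrt{\log m}\;U(m,d).\qedhere
\]
\end{proof}

The bound involves neither the size nor the diameter of the dataset. The weights are nonnegative, so the RSKPCA algorithm of \cite{KVG} accepts them without modification.

\section{Analysis of the Worst-Case Error}\label{sec:lower}

This section shows that Theorem \ref{thm:upper} cannot be substantially improved. The extremal spectrum yields points with a well conditioned Gram matrix. Reweighting these points then produces more first principal components than $m$-term expansions can approximate.

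Two published results are used. The first is restricted invertibility \cite[Theorem 2, with $L=I$ and $\epsilon=1/2$]{SS}: if $v_1,\dots,v_M\in\R^r$ satisfy $\sum_iv_iv_i^T=I$, then some $\lfloor r/4\rfloor$ of them have Gram matrix $\succeq\frac{r}{4M}I$. The second is Warren's bound \cite{War}, in the form of \cite{GJ}: $q$ real polynomials of degree at most $\Delta$ in $l\le q$ variables have at most $(8e\Delta q/l)^l$ sign patterns in $\{-,0,+\}^q$. Counting sign patterns to bound nonlinear approximation is Warren's idea, and Maiorov \cite{Mai} applied it to radial functions.

\begin{lemma}\label{lem:points}
Let $r=\binom{J+d}{d}\ge8$ for an integer $J\ge1$. Put $n=\lfloor r/4\rfloor$ and $\tau=rU(r,d)^2/(256d)$. There are a positive unit function $f\in\Hs$, a spacing $\eta>0$, an integer $D\le r^C$, and points $x_1,\dots,x_n\in\eta\{-D,\dots,D\}^d$ such that
\[
 \big(f(x_i)k(x_i,x_j)f(x_j)\big)_{i,j}\succeq\tau I.
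\]
\end{lemma}

\begin{proof}
Choose $t$ with $(y-1)/2=J/d$, and let $f=f_t$. Each of the $r$ multi-indices with $j_1+\dots+j_d\le J$ has $\pi_{j_1}\cdots\pi_{j_d}\ge e^{-dR}$. The standard entropy estimate for binomial coefficients gives
\[
 r\ge\sqrt{\frac{J+d}{8Jd}}\;e^{dR}\ge\frac{e^{dR}}{\sqrt{8d}}.
\]
By Theorem \ref{thm:spec}, the $r$-th largest eigenvalue of $W_t$ is at least $N^dr^{-1-1/p}/(8d)\ge U(r,d)^2/(8d)$.

Draw $x_1,\dots,x_M$ independently from $\mu_t$, and put $h_i=f(x_i)k_{x_i}$ and $W=\sum_i\langle\cdot,h_i\rangle h_i$. By the law of large numbers in Hilbert-Schmidt norm, for some $M$ and some sample the $r$-th eigenvalue of $W$ is at least $MU(r,d)^2/(16d)$. Let $P$ project on the top $r$ eigenvectors of $W$, and apply restricted invertibility to $v_i=W^{-1/2}Ph_i$. The $n$ selected vectors $h_i$ have Gram matrix at least
\[
 \frac{MU(r,d)^2}{16d}\cdot\frac r{4M}\,I=4\tau I.
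\]

The map $x\mapsto k_x$ is $1$-Lipschitz, so $x\mapsto f(x)k_x$ is $2$-Lipschitz. Round the selected points to the grid of spacing $\eta=\sqrt{\tau/(nd)}$. Each $h_i$ moves by at most $\sqrt{\tau/n}$, so the least singular value of the family remains at least $\sqrt\tau$.

It remains to bound $D$. We have $d,J<r$, so \eqref{eq:U} gives $\tau\ge1/(256r^2)$ and $\eta\ge1/(16r^2)$. Also $t\le1+y^2\le5r^2$. Before rounding, each selected point satisfies $\tau\le f(x_i)^2\le e^{-2\|x_i\|^2/t}$, so $\|x_i\|^2\le3r^2\log(256r^2)$. Hence $D\le r^C$ suffices.
\end{proof}

\begin{theorem}\label{thm:lower}
\textbf{(Worst Case Lower Bound)}
For all $d\ge1$ and $m\ge2$,
\[
 \etest(m,d)\ge c\,(d\log(md))^{-5/2}\,U(m,d).
\]
\end{theorem}

\begin{proof}
Let $L=\log(md)$, and let $r$ be the least number of the form $\binom{J+d}d$ with $r\ge C_0mdL^2$, where $C_0$ is a large absolute constant. Consecutive such numbers have ratio at most $d+1$, so $r\le2C_0md^2L^2$. Take $f,n,\tau$ and the points from Lemma \ref{lem:points}, and let $K=(k(x_i,x_j))_{i,j}$.

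\emph{Step 1: a balanced subset.} We use the symmetric Sinkhorn scaling \cite{Sink}. A minimizer of $\frac12\sum_{i,j}a_ia_jK_{ij}-\sum_i\log a_i$ over positive vectors exists and satisfies $a_i\sum_jK_{ij}a_j=1$. It follows that $1/n\le a_i\le1$. The matrix $(a_iK_{ij}a_j)$ is symmetric and stochastic, so $K\preceq\diag(a_i^{-2})$. The function $w=\sum_ia_ik_{x_i}$ has $\|w\|^2=n$ and $w(x_i)=1/a_i$.

Since $\sum_ia_if(x_i)=\langle w,f\rangle\le\sqrt n$, at least half the indices have $a_if(x_i)\le2/\sqrt n$. Among them is a set $T$ with
\[
 |T|\ge\frac{n}{2(1+\log_2n)}
\]
on which $a\le a_i\le2a$ for a single number $a$. On $T$ we have $f(x_i)\le2/(a\sqrt n)$. The principal submatrix $K_T$ therefore satisfies
\begin{equation}\label{eq:KT}
 \tfrac14\tau a^2n\,I\preceq K_T\preceq a^{-2}I.
\end{equation}

\emph{Step 2: prescribed principal components.} Let $v_0\in\Hs$ have least norm subject to $v_0(x_i)\ge1$ for $i\in T$. The function $2aw$ is feasible, so $\|v_0\|^2\le4a^2n$. The optimality conditions give $v_0=\sum_{T}b_ik_{x_i}$ with $b_i\ge0$ and $\sum_Tb_i=\|v_0\|^2$. For $S\subseteq T$ put
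\[
 v_S:=v_0+a^2\sum_{i\in S}k_{x_i}=\sum_{i\in T}\beta_ik_{x_i}.
\]
Then $\beta_i\ge0$, $\sum_T\beta_i\le5a^2n$, and $v_S(x_i)\ge1$ on $T$. By \eqref{eq:KT}, $\|v_S\|\le3a\sqrt n$. Define the dataset
\[
 \mu_S:=\frac1Z\sum_{i\in T}\frac{\beta_i}{v_S(x_i)}\,\delta_{x_i},\qquad Z:=\sum_{i\in T}\frac{\beta_i}{v_S(x_i)}\le5a^2n.
\]
By construction $K_{\mu_S}v_S=v_S/Z$. As $v_S$ is positive, the Perron-Frobenius theorem identifies $1/Z$ as the largest eigenvalue. The set $\Sigma_m$ is closed under scaling, so
\begin{equation}\label{eq:pc}
 \etest(m,d)\ge\frac{\dist(v_S,\Sigma_m)}{Z\|v_S\|}\ge\frac{\dist(v_S,\Sigma_m)}{15a^3n^{3/2}}.
\end{equation}

\emph{Step 3: counting expansions.} For $\psi=\sum_jw_jk_{c_j}\in\Sigma_m$, write the orthogonal projection of $\psi-v_0$ on the span of $\{k_{x_i}\}_{i\in T}$ as $a^2\sum_Tz_i(\psi)k_{x_i}$. The vector $z(\psi)$ is a fixed affine function of $(\psi(x_i))_{i\in T}$. At a grid point $x$ with coordinates $x^{(l)}$,
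\[
 \psi(x)=e^{-\|x\|^2/2}\sum_{j=1}^mw_j'\prod_{l=1}^d\zeta_{jl}^{\,D+x^{(l)}/\eta},
\]
where $\zeta_{jl}=\exp(\eta c_j^{(l)})$ and $w_j'=w_je^{-\|c_j\|^2/2}\prod_l\zeta_{jl}^{-D}$. Each $z_i$ is thus a polynomial of degree at most $2dD+1$ in the $m(d+1)$ real variables $w_j',\zeta_{jl}$. No bound on the centers or weights is involved.

By Warren's bound, the sets $S_\psi:=\{i\in T:z_i(\psi)>1/2\}$ number at most $r^{Cmd}$. By Hoeffding's inequality, each is within Hamming distance $|T|/4$ of at most a fraction $e^{-|T|/8}$ of the subsets of $T$. Now $|T|\ge cr/\log r$, and $r/\log^2r\ge c\,md\,C_0/\log^2C_0$. A large $C_0$ therefore ensures both $|T|\ge m(d+1)$, as Warren's bound requires, and $r^{Cmd}e^{-|T|/8}<1$. So some $S$ differs from every $S_\psi$ in more than $|T|/4$ places. For this $S$ and all $\psi\in\Sigma_m$, \eqref{eq:KT} gives
\[
 \|\psi-v_S\|^2\ge a^4\cdot\frac{\tau a^2n}4\,\|z(\psi)-\mathbf 1_S\|^2\ge\frac{a^6\tau n|T|}{64}.
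\]
Substituting in \eqref{eq:pc} and using \eqref{eq:U},
\[
 \etest(m,d)\ge\frac{\sqrt{\tau|T|}}{120\,n}\ge\frac{c\,U(r,d)}{\sqrt{d\log r}}\ge\frac{c\,m\,U(m,d)}{r\sqrt{d\log r}}\ge\frac{c\,U(m,d)}{(dL)^{5/2}}.\qedhere
\]
\end{proof}

By \eqref{eq:chain}, Theorems \ref{thm:upper} and \ref{thm:lower} determine all three errors up to a factor polynomial in $d$ and $\log m$. In the worst case, moving the centers, allowing negative weights and fitting only one eigenfunction together gain no more than this factor.

\begin{corollary}\label{cor:size}
\textbf{(Optimal Reduced Set Size)}
Let $e_*$ be any of $\etest$, $\efree$ and $\esub$, and let $m(\eps,d)$ be the least $m$ with $e_*(m,d)\le\eps$.
\begin{enumerate}
\item For $m\ge\max(2,d^{d/2})$,
\[
 \frac{c}{(d\log(md))^{5/2}}\cdot\frac{2^{d/2}}m\le e_*(m,d)\le C\sqrt{\log m}\cdot\frac{2^{d/2}}m.
\]
The upper bound holds for all $m\ge2$.
\item If $\eps\to0$ and $d/\log(1/\eps)\to\gamma\in[0,\infty]$, then $m(\eps,d)=\eps^{-\alpha(\gamma)+o(1)}$, where
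\[
 \alpha(0)=1,\qquad\alpha(\gamma)=\gamma\,E^{-1}(1/\gamma)\in(1,2)\ \text{ for }0<\gamma<\infty,\qquad\alpha(\infty)=2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $m\ge d^{d/2}$, then $R=d^{-1}\log m$ has $de^{-2R}\le1$. So \eqref{eq:asym} and \eqref{eq:U} give $c\,2^{d/2}/m\le U\le2^{d/2}/m$, which proves the first part.

For $0<\gamma<\infty$, the two theorems give $e_*(\lceil e^{Rd}\rceil,d)=e^{-dE(R)+o(d)}$ for each fixed $R>0$. The formula follows because $e_*$ is nonincreasing in $m$, and $E$ is continuous and strictly increasing. At every point $E$ has a supporting line of slope $(1+1/p)/2\in(1/2,1)$, and $E(0+)=0$. Hence $R/2<E(R)<R$ and $1<\alpha<2$. For $\gamma=0$, use \eqref{eq:U} and $2^d=\eps^{-o(1)}$.

For $\gamma=\infty$, sampling gives $m(\eps,d)\le\lceil\eps^{-2}\rceil$. Conversely, $\etest$ is nondecreasing in $d$: the projection of any $k_c$ on the closed span of the kernels centered in a subspace is a multiple of one such kernel. The lower bound for every finite $\gamma$ therefore applies, and $\alpha(\gamma)\to2$ as $\gamma\to\infty$ by \eqref{eq:asym}.
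\end{proof}

\section{Numerical Values}\label{sec:num}

This section evaluates \eqref{eq:E} at a few parameters, listed in Table \ref{tab}. In each column, uniform approximation of the density estimate needs only $\eps^{-1+o(1)}$ points \cite{PT}. For KPCA, a dimension of about $2\log(1/\eps)$ already raises the exponent to about $3/2$.

\begin{table}[h]
\caption{Error exponent $E$ and size exponent $\alpha$, rounded.}\label{tab}
\begin{center}
\begin{tabular}{l|cccc}
$t$ & 10 & 4 & 2.5 & 2.1\\ \hline
$R=d^{-1}\log m$ & 1.805 & 1.271 & 0.772 & 0.314\\
$E(R)$ & 1.461 & 0.945 & 0.516 & 0.189\\
$\gamma=d/\log(1/\eps)$ & 0.68 & 1.06 & 1.94 & 5.28\\
$\alpha(\gamma)$ & 1.24 & 1.35 & 1.50 & 1.66
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

This paper determined the worst-case operator norm error of reduced set Gaussian KPCA, up to a factor polynomial in $d$ and $\log m$, through (1) a weighted subset that attains an explicit exponent and (2) datasets on which no expansion in $m$ kernels improves that exponent. Several questions remain. The polynomial factor has not been optimized. The subset is shown to exist, with no running time comparable to the single pass of \cite{KVG}. Finally, the lower bound scales the eigenfunction error by the eigenvalue and does not control the spectral gap of the hard datasets.

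\end{document}
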